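# Oracle lower bounds for linear matroid k-parity and k-matroid intersection problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Barvinok showed that, for fixed $k$, the Matroid $k$-Parity Problem for a matroid given by a rational matrix can be solved in time linear in the cardinality $n$ and singly exponential in the rank $r$. We show that this fails if the matroid is only promised to be representable over the rationals and is given by an independence oracle. For every $k\geqslant 4$ the problem then requires $\Omega\big((n/r)^{r/k}\big)$ queries, even with randomization. Hence exhaustive search is optimal up to a factor $O(e^{r/k})$. The bound persists if the oracle also reports the maximal minors of a representing matrix with arbitrarily small relative error. For $k=3$ we prove less: a quadratic bound in rank 6, and an exponential bound when the rank is unrestricted. The latter also holds for the intersection of three rational matroids.

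*Keywords:* Matroid $k$-Parity Problem; $k$-Matroid Intersection Problem; Independence oracle; Gammoid

## 1. Introduction

In this paper, we ask whether the fast algorithms for the Matroid $k$-Parity Problem need a matrix representing the matroid, or only its existence. Barvinok [1] used hyperpfaffians and hyperdeterminants to solve this problem and the $k$-Matroid Intersection Problem for rational matrices. For fixed $k$, his algorithms take $2^{O(r)}n$ arithmetic operations, where $r$ is the rank and $n$ is the cardinality. They have since been extended to other fields and made faster [2,5,6,12]. All these algorithms work with the entries of a matrix, and Barvinok remarked that his methods do not apply to nonrealizable matroids given by oracles.

For arbitrary matroids no such algorithm exists. Lovász [11] and Jensen and Korte [8] proved an exponential lower bound on the number of oracle queries for matroid parity. Soto [14] showed that their hard instances are strongly base orderable. Doron-Arad, Kulik and Shachnai [4] proved that enumeration is nearly optimal for the intersection of three matroids. These proofs use paving matroids defined by lists of nonbases, and they give no bound under a promise of representability. So they do not tell us whether the difficulty lies in the matroids or in the way we access them.

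We prove that for $k\geqslant 4$ the lack of a matrix alone forces essentially exhaustive search. The hard instances are gammoids, and they have rational representations of polynomial bit size. As far as we know, no superpolynomial oracle lower bound for either problem was previously available for representable matroids.

Let us state the problems. An *independence oracle* tells whether a given subset of the ground set is independent. We call a matroid *rational* if it can be represented over $\mathbb{Q}$.

**(1.1) $k$-Matroid Intersection Problem.** Given $k$ matroids of rank $r$ on the same $n$ elements, decide whether they have a common base.

**(1.2) Matroid $k$-Parity Problem.** A matroid of rank $r=km$ is given, and its $n$ elements are partitioned into *blocks* of size $k$. Decide whether there is a *parity base*, that is, a base which is a union of $m$ blocks.

Our main result is as follows. Randomized algorithms may err with probability at most $1/3$.

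**(1.3) Theorem.** *Suppose that $k\geqslant 4$ and $m\geqslant 2$, or that $k=3$ and $m=2$. Let $r=km$ and let $n\geqslant 2r$ be a multiple of $r$. Consider Problem 1.2 for rational matroids of rank $r$ and cardinality $n$ given by an independence oracle. On some input, every deterministic algorithm makes at least*

$$(n/r)^{r/k}$$

*queries, and every randomized algorithm makes at least one third of this number in expectation.*

Exhaustive search makes $\binom{n/k}{r/k}\leqslant (en/r)^{r/k}$ queries. Thus for fixed $k\geqslant 4$ and fixed $r$ the query complexity is $\Theta(n^{r/k})$, while $O(n)$ operations suffice when the matrix is given. If $r$ is proportional to $\log n$, then the problem is polynomially solvable with the matrix [1, Corollary 4.5] and requires $n^{\Omega(\log n)}$ queries without it.

For $k=3$ the theorem rules out linear dependence on $n$. We do not know whether the exponent of $n$ must grow with $r$ in this case. We do obtain an exponential bound.

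**(1.4) Theorem.** *For every fixed $k\geqslant 3$, Problems 1.1 and 1.2 for rational matroids of unrestricted rank given by independence oracles require $2^{\Omega(n)}$ queries for infinitely many $n$, even with randomization.*

As in [8,11], we construct a matroid with no parity base that can be given one by changing the status of a single set. Our task is to keep all these matroids rational. Section 2 contains the standard tools, and Section 3 contains the construction. In Section 4 we prove the two theorems and extend the first to an oracle for approximate determinants. In Section 5 we consider representative families and matroids given by circuits, and we give an upper bound for Problem 1.1 for comparison.

**Notation.** We write $[1:n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$. For a matrix $A$ and a set $I$ of its columns, $A_I$ is the submatrix formed by these columns. The closure of a set $X$ in a matroid $M^i$ is denoted by $\operatorname{cl}_i(X)$.

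## 2. Preliminaries. Planted bases and generic matrices

We begin with the usual adversary argument.

**(2.1) Lemma.** *Let $\mathcal O_0$ be an oracle for an instance with answer "no", and let $\mathcal O_1,\dots,\mathcal O_L$ be oracles for instances with answer "yes". Suppose that $\mathcal O_i$ differs from $\mathcal O_0$ only on one set $I_i$, and that $I_1,\dots,I_L$ are distinct. Then on $\mathcal O_0$ a correct deterministic algorithm makes at least $L$ queries, and a randomized one makes at least $L/3$ queries in expectation.*

**Proof.** Run the algorithm on $\mathcal O_0$ and on $\mathcal O_i$ with the same random bits. The runs coincide unless $I_i$ is queried. The probabilities of the answer "yes" differ by at least $1/3$, and by $1$ in the deterministic case. So the run on $\mathcal O_0$ queries $I_i$ with at least this probability. It remains to sum over $i$. □

**(2.2) The difficulty with rational matroids.** Suppose that a matrix has a unique parity base. For a block $P$, let $\omega_P$ be the exterior product of its columns. If $P$ belongs to the parity base, then exterior multiplication by the other $m-1$ blocks of that base annihilates $\omega_Q$ for every $Q\neq P$, but not $\omega_P$. So $\omega_P$ lies outside the span of the other products, and Gaussian elimination finds it (see [10,12]).

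Thus each block of a planted base is exceptional on its own, and this must be concealed from the oracle. Concealment is possible because the matroid does not determine the linear relations among the $\omega_P$. For example, split six points of the projective plane, no three collinear, into three pairs. The three products are dependent exactly when the three lines are concurrent, but the matroid is uniform in either case.

We will use matroids of the following form.

**(2.3) Definition.** Let $E$ be a set partitioned into blocks of size $k$, and let $R$ be a set of *rows*. A *pattern* assigns to each block $k$ *generators*, and to each generator $g$ a *support* $S(g)\subseteq R$.

Let $B$ be the matrix whose rows are indexed by $R$ and whose columns are indexed by the generators. Its entry $B(i,g)$ is an indeterminate if $i\in S(g)$ and is zero otherwise. Let $G$ be the matrix whose rows are indexed by the generators and whose columns are indexed by $E$. Its entry $G(g,x)$ is an indeterminate if $g$ and $x$ belong to the same block and is zero otherwise. All the indeterminates are distinct. The *matroid of the pattern* is the matroid on $E$ represented by $BG$.

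For a block $P$ and a set $\Phi\subseteq R$, let $d_P(\Phi)$ be the number of generators of $P$ whose support is not contained in $\Phi$.

The next lemma is an instance of the standard description of gammoids [9,13]. We include the proof.

**(2.4) Lemma.** *A set $X\subseteq E$ is independent in the matroid of a pattern if and only if*

$$\sum_P\big(|X\cap P|-d_P(\Phi)\big)_+\leqslant|\Phi|\qquad\text{for all }\Phi\subseteq R. \tag{2.4.1}$$

**Proof.** Let $T\subseteq R$ and $|T|=|X|$. By the Binet–Cauchy formula,

$$\det (BG)(T,X)=\sum_Y\det B(T,Y)\cdot\det G(Y,X),$$

where $Y$ ranges over sets of $|X|$ generators. Different sets $Y$ give different monomials, so the summands do not cancel. The first factor is nonzero if and only if $Y$ can be matched onto $T$ with each generator matched to a row of its support. The second is nonzero if and only if $Y$ contains exactly $|X\cap P|$ generators of each block $P$.

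Consider a network with the following arcs:

- from the source to each block $P$, of capacity $|X\cap P|$;
- from each block to each of its generators, of capacity 1;
- from each generator to each row of its support, of infinite capacity;
- from each row to the sink, of capacity 1.

We have shown that $X$ is independent if and only if there is an integral flow of value $|X|$. Among the cuts in which $\Phi$ is the set of rows on the source side, the least capacity is

$$|\Phi|+\sum_P\min\big(|X\cap P|,\,d_P(\Phi)\big).$$

This number is at least $|X|$ exactly when the inequality (2.4.1) holds for $\Phi$. The max-flow min-cut theorem completes the proof. □

## 3. The matroids

Throughout this section $k$ and $m$ are as in Theorem 1.3, $r=km$, and $N=n/r\geqslant 2$. Let

$$b_1=k-1,\qquad b_2=\dots=b_m=k-2.$$

The assumptions on $k$ and $m$ give

$$b_j\geqslant 2\ \text{ for } j<m,\qquad b_m\geqslant 1. \tag{$*$}$$

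**(3.1) Definition.** The ground set consists of $mN$ blocks $P(j,a)$, where $j\in[1:m]$ and $a\in[1:N]$. We call $j$ the *class* of the block. For a map $\sigma:[1:m]\to[1:N]$, the set

$$I_\sigma=P(1,\sigma(1))\cup\dots\cup P(m,\sigma(m))$$

is called a *transversal*.

The rows are $c_2,\dots,c_m$, then $u_1,\dots,u_m$, and then the members of disjoint sets $W_1,\dots,W_m$ with $|W_j|=b_j$. There are $r$ rows in all. For $0\leqslant j\leqslant m$ let

$$F_j=\{c_2,\dots,c_m,u_1,\dots,u_j\},\qquad\text{so that } |F_j|=m-1+j.$$

A block of class $j$ has the following $k$ generators:

- one *anchor* with support $\{c_j\}$, present only if $j\geqslant 2$;
- one *key* with support $F_{j-1}$;
- $b_j$ *masks*, each with support $F_m\cup W_j$.

We denote the matroid of this pattern by $M_0$. For a map $\sigma$, we enlarge the support of the key of $P(j,\sigma(j))$ from $F_{j-1}$ to $F_j$, for every $j$. We denote the matroid of the new pattern by $M_\sigma$.

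Let us explain the roles of the generators. In $M_0$ a transversal violates (2.4.1) by one for each of the sets $F_0,\dots,F_{m-1}$. Each enlarged key repairs just one of these violations. To find a single enlarged key, an algorithm could try to remove the other violations by omitting some classes. It then loses their anchors and has to compensate with extra keys from the remaining classes. But every extra key comes with masks, and these make the set dependent whatever $\sigma$ is. The next two lemmas make this precise.

**(3.2) Lemma.** *The matroid $M_0$ has no independent union of $m$ blocks. In $M_\sigma$ the only such union is $I_\sigma$.*

**Proof.** An independent set of size $r$ gives a square matrix with no zero row. The set $W_j$ is nonempty, and its rows vanish outside class $j$. So an independent union of $m$ blocks meets every class and is a transversal.

Consider a transversal whose key of class $j$ is not enlarged. Its $m-1$ anchors and its keys of classes $1,\dots,j$ all have supports in $F_{j-1}$. For $\Phi=F_{j-1}$ the left-hand side of (2.4.1) is therefore at least $m-1+j=|F_{j-1}|+1$, and the transversal is dependent.

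Finally, consider $I_\sigma$ in $M_\sigma$. Match the anchor of class $j$ to $c_j$, the key to $u_j$, and the masks to $W_j$. This is a perfect matching between the generators of $I_\sigma$ and the rows, so $I_\sigma$ is independent. □

The following lemma is the main step.

**(3.3) Lemma.** *The independent sets of $M_\sigma$ are the independent sets of $M_0$ together with the single set $I_\sigma$.*

**Proof.** Enlarging supports does not decrease any $d_P(\Phi)$. Hence every independent set of $M_0$ is independent in $M_\sigma$. Let $X$ be independent in $M_\sigma$ and dependent in $M_0$. We must show that $X=I_\sigma$.

Write $x_P=|X\cap P|$. Call a block $P$ of class $j$ *heavy* if $x_P>b_j$, and *full* if $x_P=k$. Let $h_j$ be the number of heavy blocks of class $j$. For $j\geqslant 2$ let $f_j$ be the number of full blocks of class $j$, and put $f_1=0$. In class 1, heavy and full mean the same thing. For every $j$ we have $f_j\leqslant h_j$ and

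$$\sum_{P\text{ of class }j}(x_P-b_j)_+=h_j+f_j. \tag{3.3.1}$$

For $j\geqslant 2$, the inequality (2.4.1) in $M_\sigma$ with $\Phi=\{c_j\}$ gives $f_j\leqslant 1$. Therefore

$$D=m-1-\sum_{j=2}^m f_j$$

is the number of classes $j\geqslant 2$ without a full block.

First, we use the dependence of $X$ in $M_0$. Some $\Phi$ violates (2.4.1) for $M_0$ and satisfies it for $M_\sigma$. Then $\Phi$ contains the original support of some key but not its enlarged support. In other words, there is $s\in[1:m]$ such that

$$F_{s-1}\subseteq\Phi,\qquad u_s\notin\Phi.$$

In the pattern of $M_0$, the generators with supports in $\Phi$ are exactly the anchors and the keys of classes $1,\dots,s$. So $d_P(\Phi)=b_j$ for a block of class $j\leqslant s$, and $d_P(\Phi)=k-1$ for a block of class $j>s$. By (3.3.1), the violated inequality yields

$$\sum_{j\leqslant s}(h_j+f_j)+\sum_{j>s}f_j\geqslant|\Phi|+1\geqslant m-1+s,$$

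that is,

$$\sum_{j\leqslant s}(h_j-1)\geqslant D. \tag{3.3.2}$$

Second, we use the independence of $X$ in $M_\sigma$. We apply (2.4.1) to

$$\Psi=F_m\cup\bigcup_{j:\,h_j\geqslant 1}W_j.$$

If $h_j\geqslant 1$, then $d_P(\Psi)=0$ for all blocks of class $j$. By (3.3.1), the heavy blocks of this class contribute $b_jh_j+h_j+f_j$ to the left-hand side, while $W_j$ contributes $b_j$ to $|\Psi|$. If $h_j=0$, then $f_j=0$ as well. Put

$$Z=\sum_{j=1}^m b_j\,(h_j-1)_+.$$

We obtain $\sum_j(h_j+f_j)+Z\leqslant|F_m|=2m-1$, that is,

$$\sum_{j=1}^m(h_j-1)+Z\leqslant D. \tag{3.3.3}$$

Subtracting (3.3.2) from (3.3.3), we get

$$Z\leqslant\sum_{j>s}(1-h_j)\leqslant\sum_{j>s}(1-f_j). \tag{3.3.4}$$

Suppose that $s<m$. Then (3.3.4) gives $Z\leqslant D$, while $(*)$ and (3.3.2) give $Z\geqslant 2D$. Suppose that $s=m$. Then (3.3.4) gives $Z\leqslant 0$, while $(*)$ and (3.3.2) give $Z\geqslant D$. In both cases $D=Z=0$.

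Since $D=0$, every class $j\geqslant 2$ has a full block. Since $Z=0$, we have $h_j\leqslant 1$ for all $j$, and then (3.3.2) forces $h_1=1$. So class 1 has a full block too, and $X$ contains a transversal. As $X$ is independent in $M_\sigma$, it has at most $r$ elements, so it is a transversal. By Lemma 3.2, $X=I_\sigma$. □

Note that $M_0$ has rank $r$. Indeed, $M_\sigma$ has no loops and has elements outside $I_\sigma$. So it has a second base, which is independent in $M_0$.

Next, we represent all these matroids by rational matrices close to one another.

**(3.4) Lemma.** *Let $0<\delta\leqslant 1$. There are rational $r\times n$ matrices $A^0$ and $A^\sigma$, one for each $\sigma$, that represent $M_0$ and $M_\sigma$ and satisfy*

$$|\det A^0_I-\det A^\sigma_I|\leqslant\delta\,|\det A^\sigma_I|\qquad\text{for all } r\text{-sets } I\neq I_\sigma. \tag{3.4.1}$$

*Their entries have bit size $O(r^2\log n+\log(1/\delta))$.*

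**Proof.** Let $B$ and $G$ be the matrices of Definition 2.3 for $M_0$. Let $C^\sigma$ have entry 1 in row $u_j$ and the column of the key of $P(j,\sigma(j))$, for each $j$, and zeros elsewhere. Put

$$A^0=BG,\qquad A^\sigma=(B+\varepsilon C^\sigma)G.$$

Order the generators of $I_\sigma$ as anchors, then keys by class, then masks by class. The corresponding square submatrix of $B+\varepsilon C^\sigma$ is block triangular, and each key has $\varepsilon$ on the diagonal. Hence $\det A^\sigma_{I_\sigma}=\varepsilon^m p_\sigma$, where $p_\sigma$ is a nonzero polynomial in the entries of $B$ and $G$.

Consider the polynomials $p_\sigma$ and the minors $\det A^0_I$ for the bases $I$ of $M_0$. There are at most $n^r$ of them, and each has degree at most $2r$. So we can give the indeterminates integer values in $[1:H]$, where $H=2rn^r+1$, for which none of these polynomials vanishes. With these values $A^0$ is an integer matrix representing $M_0$.

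Every entry of $A^\sigma$ has the form $\alpha+\varepsilon\beta$ with $|\alpha|+|\beta|\leqslant 2kH^2$. Take

$$\varepsilon=1\big/\big\lceil 2\,r!\,(2kH^2)^r/\delta\big\rceil.$$

Then $|\det A^\sigma_I-\det A^0_I|\leqslant\delta/2$ for every $r$-set $I$.

If $I$ is a base of $M_0$, then $|\det A^0_I|\geqslant 1$. So $|\det A^\sigma_I|\geqslant 1/2$, and (3.4.1) holds. If $I\neq I_\sigma$ is not a base of $M_0$, then it is not a base of $M_\sigma$ by Lemma 3.3. Since $A^\sigma$ is a specialization of the generic matrix of $M_\sigma$, both determinants in (3.4.1) vanish. Finally, $\det A^\sigma_{I_\sigma}\neq 0$. Thus $A^\sigma$ represents $M_\sigma$. The bound on the bit size follows from the choice of $H$ and $\varepsilon$. □

## 4. The lower bounds

**(4.1) Proof of Theorem 1.3.** The matroid $M_0$ and the $N^m$ matroids $M_\sigma$ have rank $r$ and cardinality $n$, and they are rational by Lemma 3.4. By Lemma 3.2, the answer is "no" for $M_0$ and "yes" for each $M_\sigma$. By Lemma 3.3, the oracles of $M_0$ and $M_\sigma$ differ only on $I_\sigma$. We apply Lemma 2.1 with $L=N^m=(n/r)^{r/k}$. □

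The same instances defeat a much stronger oracle. A *$\delta$-determinant oracle* for a matrix $A$ takes an $r$-set $I$ and returns a number that differs from $\det A_I$ by at most $\delta\,|\det A_I|$. For $\delta<1$ it reveals the sign of the minor, and so it gives access to the oriented matroid of $A$.

**(4.2) Theorem.** *Let $0<\delta\leqslant 1$. Under the assumptions of Theorem 1.3, its lower bounds remain true if the algorithm may also query a $\delta$-determinant oracle for a rational matrix representing the matroid.*

**Proof.** Take the matrices of Lemma 3.4. For $A^0$, let the oracle return exact minors. For $A^\sigma$, let it return $\det A^0_I$ when $I\neq I_\sigma$, and the exact minor when $I=I_\sigma$. These answers are valid by (3.4.1), and Lemma 2.1 applies as before. □

The condition $\delta>0$ is necessary. Given exact minors, we can find a base greedily, recover a representing matrix from $O(rn)$ minors by Cramer's rule, and run the algorithm of [1].

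**(4.3) Proof of Theorem 1.4.** We use a standard reduction from parity to intersection. Let $M$ be one of the matroids of Section 3 with block size 4 and $N=2$. Its ground set $E$ has $8m$ elements and its rank is $4m$. Let $E'=\{x':x\in E\}$ be a disjoint copy of $E$, and let $\pi$ be a permutation of $E$ whose cycles are the blocks. Define three rational matroids of rank $8m$ on $E\cup E'$:

- $M^1$ is the direct sum of $M$ and the uniform matroid of rank $4m$ on $E'$;
- the bases of $M^2$ contain exactly one element of each pair $\{x,x'\}$;
- the bases of $M^3$ contain exactly one element of each pair $\{x,\pi(x)'\}$.

The common bases of $M^2$ and $M^3$ are the sets $X\cup(E\setminus X)'$ with $\pi(X)=X$. Such a set is a base of $M^1$ exactly when $X$ is a parity base of $M$. A query to any $M^i$ can be answered with at most one query to $M$. So Problem 1.1 for three matroids on $16m$ elements requires at least $2^m/3$ queries. For $k>3$ we add copies of $M^2$.

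For Problem 1.2, take the direct sum of these $k$ matroids and let the $k$ copies of each element form a block. This matroid is rational and has $16km$ elements. Its parity bases correspond to the common bases, and again each query needs at most one query to $M$. □

## 5. Applications and a comparison

**(5.1) Representative families.** A family $\mathcal R$ of blocks is *representative* if, whenever a base is the disjoint union of a set $Y$ and a block, there is a block $P\in\mathcal R$ such that $Y\cup P$ is a base. Given a matrix, one finds such a family of at most $\binom rk$ blocks by choosing a basis among the products $\omega_P$ [10,12]. Reductions of this kind underlie the algorithms of [6,12]. Without the matrix, even a reduction by a constant factor is expensive.

**(5.1.1) Corollary.** *Under the assumptions of Theorem 1.3, consider a deterministic oracle algorithm that finds a representative family of at most $t$ blocks for every rational matroid of rank $r$ and cardinality $n$. On some input it makes at least $(n/r)^m-\binom tm$ queries. In particular, keeping at most one third of the blocks requires at least $\frac16(n/r)^m$ queries.*

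**Proof.** If a parity base exists, we can replace its blocks one at a time by members of $\mathcal R$. So $\binom tm$ further queries solve Problem 1.2, and Theorem 1.3 applies. If $t\leqslant n/(3k)$, then

$$\binom tm\leqslant\Big(\frac{et}{m}\Big)^m\leqslant\Big(\frac e3\Big)^m\Big(\frac nr\Big)^m\leqslant\frac56\Big(\frac nr\Big)^m.\qquad\square$$

**(5.2) Matroids given by circuits.** Suppose that the oracle is replaced by a Boolean circuit that the algorithm may inspect. The circuit takes a list of at most $r$ elements, written in binary, and tests its independence. The lower bound then survives in a conditional form.

The randomized Strong Exponential Time Hypothesis asserts that there is no $\eta>0$ such that, for every $q$, satisfiability of $q$-CNF formulas in $v$ variables can be decided in randomized time $O(2^{(1-\eta)v})$. Calabro, Impagliazzo, Kabanets and Paturi [3] proved that this is equivalent to the same assertion for formulas promised to have at most one satisfying assignment.

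**(5.2.1) Corollary.** *Assume the randomized Strong Exponential Time Hypothesis. Fix $k\geqslant 4$, $m\geqslant 2$ and $0<\gamma<1$. Then Problem 1.2 for rational matroids of rank $km$, given by circuits of size $T$, cannot be solved in time $n^{m-\gamma}T^{O(1)}$.*

**Proof.** Let $\varphi$ be a $q$-CNF formula in $v$ variables with at most one satisfying assignment. By adding variables forced to zero, we may assume that $m$ divides $v$. Put $N=2^{v/m}$ and identify assignments with maps $\sigma:[1:m]\to[1:N]$.

Let the circuit accept a set if it is independent in $M_0$, or if it equals $I_\sigma$ for an assignment $\sigma$ satisfying $\varphi$. By Lemma 2.4, the first test involves only the at most $r$ blocks that meet the set. So the circuit can be built in time polynomial in the size of $\varphi$. By Lemma 3.3, it describes $M_0$ if $\varphi$ is unsatisfiable, and it describes $M_\sigma$ if $\sigma$ is the satisfying assignment. Since $n=rN$, the supposed algorithm would decide $\varphi$ in time $2^{(1-\gamma/m)v}v^{O(1)}$, contrary to the hypothesis. □

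**(5.3) An upper bound for intersection.** With matrices, Problems 1.1 and 1.2 have the same bound $2^{O(r)}n$. With oracles they behave differently: Huang and Ward [7] solve Problem 1.1 for arbitrary matroids and fixed $k$ in time $2^{O(r^2)}n^{O(1)}$. A promise of representability improves this bound, although by Theorem 1.3 it gives almost nothing for parity. The proof combines a search in the style of [7] with the linear algebra argument of [10].

**(5.3.1) Proposition.** *Fix $k\geqslant 2$. If the matroids in Problem 1.1 are representable over a common field, then $O(k^{kr}r^kn+r^{kr})$ independence queries suffice.*

**Proof.** We scan the elements and maintain a set $K$, initially empty. An element $x$ is added to $K$ if the current set can be written as $K_1\cup\dots\cup K_k$ with $x\notin\operatorname{cl}_i(K_i)$ for all $i$. Otherwise $x$ is discarded.

The test fails if $x$ is a loop in some matroid. If it is not, we start with $I_1=\dots=I_k=\emptyset$. If the closures $\operatorname{cl}_i(I_i)$ cover $K$, the test succeeds. Otherwise we take an uncovered element $y\in K$ and branch on $i$, adding $y$ to $I_i$ provided that $I_i\cup\{y,x\}$ is independent in $M^i$. If a decomposition exists, the branch that always chooses $i$ with $y\in K_i$ succeeds. The depth is at most $k(r-1)$, so the test takes $O\big(k^{kr}(|K|+1)\big)$ queries.

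Let $a^i_x$ be the vector of $x$ in an $r$-dimensional representation of $M^i$. When $x$ is added, there are linear functionals $\ell_i$ that vanish on the vectors of $K_i$ and not on $a^i_x$. The functional $\ell_1\otimes\dots\otimes\ell_k$ is nonzero on $a^1_x\otimes\dots\otimes a^k_x$ and vanishes on the corresponding tensors of all earlier members of $K$. These tensors are therefore linearly independent, and $|K|\leqslant r^k$.

Suppose that a common base $I$ contains a discarded element $x$. Then the closures $\operatorname{cl}_i(I\setminus\{x\})$ do not cover $K$, so $x$ can be replaced by a member of $K$. Repeating this step gives a common base inside $K$. It remains to try the at most $r^{kr}$ subsets of $K$ of size $r$. □

## 6. Remarks

The construction is not special to the rationals. The proof of Lemma 2.4 shows that $M_0$ and $M_\sigma$ are gammoids: a set is independent exactly when it can be linked to the rows by disjoint paths through the generators. They are therefore representable over every sufficiently large field, and Theorem 1.3 holds over each such field. Some restriction on the field is needed, since the matrix of a binary matroid can be read off from its fundamental circuits.

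Theorem 1.3 also limits approximation. The largest independent union of blocks has $m$ blocks in $M_\sigma$ and $m-1$ blocks in $M_0$. So for fixed $k\geqslant 4$ and $m\geqslant 2$, an approximation ratio better than $1-1/m$ requires $\Omega(n^m)$ queries on rational matroids.

Two questions remain. First, can Problem 1.2 with $k=3$ be solved for rational matroids with $f(r)\,n^{O(1)}$ queries, for some function $f$? Our construction does not decide this, because Lemma 3.3 fails for $k=m=3$. In that case, take $P(1,\sigma(1))$, $P(2,\sigma(2))$ and two elements of another block of class 2. This set is independent in $M_\sigma$ and dependent in $M_0$.

Second, what is the true dependence on the rank for Problem 1.1 with rational matroids given by oracles? For fixed $k\geqslant 3$, (4.3) and (5.3.1) place it between $2^{\Omega(r)}$ and $2^{O(r\log r)}$.
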